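\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\f}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon_{\Delta}}
\DeclareMathOperator{\ML}{ML}
\DeclareMathOperator{\MSVE}{MSVE}
\DeclareMathOperator{\GMM}{GMM}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{eg}{Example}

\title{Optimal Discretization Rates for Policy Evaluation in Continuous Time and Space: An Entropy Approach}
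\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the optimal exponents in the mesh size $\Delta$ for the martingale methods of policy evaluation introduced by Jia and Zhou. The state is a possibly degenerate diffusion whose coefficients are Lipschitz in space and measurable in time. For a reward that is H\"older continuous of order $\gamma\in(0,1]$ in the state, the known rate is $\Delta^{\gamma/2}$. We prove the rate $\Delta^{\gamma}$ for the martingale loss and for the moment conditions behind TD(0), TD($\lambda$) and gradient TD. The excess loss is of order $\Delta^{2\gamma}$ for linear approximators and, more generally, at a nondegenerate minimum. Lower bounds show that both exponents are optimal, and that no method using the same observations does better in the worst case. The upper bounds have no logarithmic factor when $\gamma<1$. When $\gamma=1$, $\Delta$ is replaced by $\Delta\sqrt{\log(1/\Delta)}$ unless the initial state has a bounded density or the coefficients are Lipschitz in time. The proofs rest on an inequality that bounds the change of an expected reward over one time step by the entropy produced during that step.
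\end{abstract}

{\small\noindent\textbf{\textit{Keywords:}} Continuous-time reinforcement learning, policy evaluation, martingale loss, temporal difference, degenerate diffusion, entropy.}

\section{Introduction}

Policy evaluation (PE) is the task of learning the value function of a fixed policy from observed states and rewards. For diffusion processes, \citet{JZ} derive PE methods from the fact that the value along a trajectory, added to the reward collected so far, is a martingale. Minimizing their martingale loss gives gradient Monte Carlo, and solving their orthogonality conditions gives the temporal difference (TD) methods. These objectives are defined in continuous time, whereas data arrive on a grid of mesh size $\Delta$. The resulting error persists however many episodes are collected, so its order determines how often the system has to be observed.

Theorems 2--4 of \citet{JZ} bound this error. For a reward that is H\"older continuous of order $\gamma$ in the state, they give at best $\Delta^{\gamma/2}$, and for no state-dependent reward do they give more than $\Delta^{1/2}$. The reason is that their proofs compare rewards path by path, and a diffusion moves by about $\Delta^{1/2}$ in one step.

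Faster rates are known under two kinds of additional hypotheses. The first is smoothness. For time-homogeneous dynamics, \citet{MZ} construct Bellman equations of order $n$ when the reward has $2n$ bounded derivatives; thus first order already uses two derivatives. \citet{Zhu} and \citet{Zheng} obtain high-order schemes from expansions of the generator, and \citet{Mou} adds a statistical analysis under smoothness and uniform ellipticity. The second kind is regularity of the law of the state. For uniformly elliptic diffusions, Riemann sums of a bounded measurable function have bias $O(\Delta\log(1/\Delta))$ \citep{GL}, and the same holds under a bound on the time derivative of the transition density \citep{GK}. Strong errors and limit theorems for nonsmooth integrands are given by \citet{KMN} and \citet{Alt17,Alt19} under nondegeneracy or regularity of the bivariate distributions, and by \citet{AC} for stationary processes with a normal generator.

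Neither kind of hypothesis belongs to the framework of \citet{JZ}, and both can fail in simple control problems. Rewards often involve distances or positive parts, noise may act on only some coordinates, and a policy may switch abruptly in time. For general problems of this type we know of no bound better than the pathwise one.

The aim of this paper is to find the optimal exponents without either hypothesis. We make three contributions.
\begin{enumerate}[(i)]
\item We show that the bias of the discretized return is of order $\Delta^{\gamma}$ for every diffusion with coefficients that are Lipschitz in space and measurable in time (Theorem \ref{thm:bias}).
\item We double the exponent contributed by the state dependence of the reward in each of Theorems 2--4 of \citet{JZ}. For the martingale loss with linear approximators, and for gradient TD with solvable moment conditions, we quadruple it (Theorems \ref{thm:ml}--\ref{thm:gmm}). The algorithms are unchanged, and the value function no longer has to be a classical solution of the Feynman--Kac equation.
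\item We prove matching lower bounds on the exponents, including one that applies to every method based on the same observations (Theorem \ref{thm:lower}).
\end{enumerate}
One gap remains. At $\gamma=1$ our general bound on the bias is $\Delta\sqrt{\log(1/\Delta)}$. We remove the logarithm in two broad cases, but we do not know whether it can always be removed.

The main idea is that a diffusion in finite dimension has a limited supply of entropy. Hence, on most time steps, the new state is almost independent of the noise that produced it, and this forces the term of order $\Delta^{\gamma/2}$ to cancel in expectation. Several ingredients are borrowed. The link between relative entropy and the Jacobian of a stochastic flow appears, for stationary measures, in \citet{Bax}. Comparing a diffusion with its time reversal is in the spirit of \citet{Fol} and \citet{LZ}. Freezing the coefficients over one step is used by \citet{FP}, and randomizing the initial state by \citet{Alt17}. To our knowledge, the one-step inequality of Proposition \ref{prop:step} and the rates that follow from it are new.

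Section \ref{sec:setup} states the problem and the earlier bounds. Section \ref{sec:bias} treats the discretized return, Section \ref{sec:rates} the PE methods, and Section \ref{sec:lower} the lower bounds. Section \ref{sec:conclusion} concludes. A table of rates and all proofs are in the appendices.

\section{Problem Formulation and Preliminaries}
\label{sec:setup}

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|_p$ for the $L^p$-norm of a random variable. The grid is $t_i=i\Delta$, $0\le i\le K$, where $\Delta=T/K\le 1/2$. For processes $U,V$ we set
\[
\langle U,V\rangle=\E\int_0^T U_tV_t\,\dd t,\qquad
\langle U,V\rangle_\Delta=\Delta\sum_{i=0}^{K-1}\E[U_{t_i}V_{t_i}],
\]
with associated norms $\|\cdot\|$ and $\|\cdot\|_\Delta$. Constants $C$ may change from line to line. They depend on $T$, the dimensions and the quantities in the hypotheses, but never on $\Delta$ or $\theta$.

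Under the policy to be evaluated, the state $X_t\in\R^d$ satisfies
\begin{equation}\label{eq:sde}
\dd X_t=b(t,X_t)\,\dd t+\sigma(t,X_t)\,\dd W_t,\qquad 0\le t\le T,
\end{equation}
where $W$ is an $m$-dimensional Brownian motion independent of $X_0$. Let $(\f_t)$ be the augmented filtration generated by $X_0$ and $W$. The return and the value function are
\[
G_t=h(X_T)+\int_t^T r(s,X_s)\,\dd s,\qquad J(t,x)=\E[G_t\mid X_t=x].
\]
The generator is $\cL v=\partial_tv+b\cdot\partial_xv+\frac12\tr(\sigma\sigma^\top\partial_x^2v)$.

\begin{assumption}\label{ass:sde}
The functions $b,\sigma,h$ are Borel measurable, $h$ has polynomial growth, and $X_0$ has moments of all orders. For $\varphi\in\{b,\sigma\}$ and all $t,x,y$,
\[
|\varphi(t,x)-\varphi(t,y)|\le C|x-y|,\qquad |\varphi(t,x)|\le C(1+|x|).
\]
\end{assumption}

Fix $\gamma_1,\gamma_2\in(0,1]$ and put $\gamma=\min\{\gamma_1,\gamma_2\}$. Let $\cH$ be the class of functions $f$ on $[0,T]\times\R^d$ such that, for some $C,\kappa\ge0$,
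\begin{equation}\label{eq:holder}
|f(t,x)-f(s,y)|\le C(1+|x|+|y|)^{\kappa}\big(|t-s|^{\gamma_1}+|x-y|^{\gamma_2}\big).
\end{equation}

\begin{assumption}\label{ass:reward}
The running reward $r$ belongs to $\cH$.
\end{assumption}

The value function is approximated by a family $\{J^\theta:\theta\in\Theta\subseteq\R^L\}$. For $v\in C^{1,2}([0,T]\times\R^d)$, write
\[
\|v\|_{\cS}=\|v(\cdot,X_\cdot)\|+\|\cL v(\cdot,X_\cdot)\|+\big\||\sigma^\top\partial_xv|(\cdot,X_\cdot)\big\|.
\]

\begin{assumption}\label{ass:family}
Each $J^\theta$ is in $C^{1,2}([0,T]\times\R^d)$, and $\sup_{\theta\in\Theta}\|J^\theta\|_{\cS}<\infty$.
\end{assumption}

Assumption 3 of \citet{JZ} implies this bound on every compact parameter set.\footnote{Their theorems concern convergent sequences of minimizers or roots. To cover that situation, take for $\Theta$ the compact set formed by the sequence and its limit. We use the numbering of the arXiv version of their paper.} As in their work, the $X_{t_i}$ are exact observations of \eqref{eq:sde}, and all objectives are expectations over episodes.

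To compare rates, recall that their condition on the reward is
\[
|r(t,x)-r(s,y)|\le C|t-s|^{\mu_1}|x-y|^{\mu_2}(|x|^{\mu_3}+|y|^{\mu_3}),
\]
and that the exponents in their Theorems 2--4 are at most $\mu_1+\mu_2/2$. If $\mu_1>0$, taking $s=t$ shows that $r$ does not depend on $x$. A state-dependent reward therefore has $\mu_1=0$ and $\mu_2\le1$. If also $\mu_2>0$, it satisfies Assumption \ref{ass:reward} with $\gamma_1=1$ and $\gamma_2=\mu_2$, so that their exponent is at most $\gamma/2$.

\section{Bias of the Discretized Return}
\label{sec:bias}

\subsection{The main estimate}

For $f\in\cH$ and $0\le j<k\le K$, consider the quadrature error
\[
D_{j,k}(f)=\sum_{i=j}^{k-1}\int_{t_i}^{t_{i+1}}\big(f(u,X_u)-f(t_i,X_{t_i})\big)\,\dd u .
\]
The return computed from the data is $G_i^\Delta=h(X_T)+\Delta\sum_{j=i}^{K-1}r(t_j,X_{t_j})=G_{t_i}-D_{i,K}(r)$. Its conditional mean falls short of $J(t_i,X_{t_i})$ by
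\[
e_{t_i}=\E[D_{i,K}(r)\mid\f_{t_i}].
\]
Estimating each integrand separately gives the order $\Delta^{\gamma_1}+\Delta^{\gamma_2/2}$.

To state the improvement, set $\ell_\Delta=1$ if at least one of the following conditions holds, and $\ell_\Delta=\sqrt{\log(1/\Delta)}$ otherwise:
\begin{enumerate}[(a)]
\item $X_0$ has a bounded Lebesgue density;
\item $\gamma_2=1$, and $|\varphi(t,x)-\varphi(s,x)|\le C(1+|x|)|t-s|$ for $\varphi\in\{b,\sigma\}$.
\end{enumerate}
Define $\eps=\Delta^\gamma+\Delta^{(1+\gamma_2)/2}\ell_\Delta$. Since $(1+\gamma_2)/2>\gamma$ whenever $\gamma<1$,
\begin{equation}\label{eq:eps}
\eps\le
\begin{cases}
C\Delta^\gamma,&\text{if $\gamma<1$, or if (a) or (b) holds},\\
C\Delta\sqrt{\log(1/\Delta)},&\text{otherwise}.
\end{cases}
\end{equation}
In particular, $\eps\le C\Delta^\gamma$ for all time-homogeneous dynamics.

\begin{theorem}\label{thm:bias}
Let Assumption \ref{ass:sde} hold and $f\in\cH$. For all $0\le j<k\le K$, with $\tau=t_k-t_j$,
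\begin{equation}\label{eq:bias}
\big\|\E[D_{j,k}(f)\mid\f_{t_j}]\big\|_2\le C\big(\tau\Delta^\gamma+\tau^{1/2}\Delta^{(1+\gamma_2)/2}\ell_\Delta\big),
\end{equation}
where $C$ depends on $f$ only through the constants in \eqref{eq:holder}. Under Assumption \ref{ass:reward}, it follows that $\max_i\|e_{t_i}\|_2\le C\eps$.
\end{theorem}

The order $\Delta^\gamma$ is what one obtains for an ordinary differential equation, whose state moves by $O(\Delta)$ per step. The Brownian fluctuations are much larger, but they do not worsen the exponent of the bias.

\subsection{An entropy inequality for one time step}

For a random vector $Y$ with density $\rho$, let $H(Y)=-\int\rho\log\rho$. We state the inequality behind Theorem \ref{thm:bias} for smooth coefficients. Its constants do not depend on that smoothness.

\begin{proposition}\label{prop:step}
Let $b,\sigma$ be as in Assumption \ref{ass:sde}, and also smooth with compact support. Let $Y$ solve \eqref{eq:sde} on $[t_*,T]$. Suppose $Y_{t_*}$ is independent of the later increments of $W$, has moments of all orders, and has a density $\rho$ with $\int\rho\log^+\rho<\infty$. Then $-\infty<H(Y_t)\le C$, and there is a constant $c$ such that
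\[
\Lambda_t=H(Y_t)+ct
\]
is nondecreasing. Moreover, if $|g(x)-g(y)|\le(1+|x|+|y|)^\kappa|x-y|^{\gamma_2}$ for all $x,y$, then for $t_*\le s\le t\le T$,
\begin{equation}\label{eq:step}
\big|\E g(Y_t)-\E g(Y_s)\big|\le C(t-s)^{\gamma_2}+C(t-s)^{\gamma_2/2}(\Lambda_t-\Lambda_s)^{1/2}.
\end{equation}
The constants depend only on $d,m,T,\kappa,\gamma_2$, the Lipschitz and growth constants of $b,\sigma$, and bounds on the moments of $Y_{t_*}$.
\end{proposition}

The increment $\Lambda_t-\Lambda_s$ dominates the mutual information between $Y_t$ and the noise on $[s,t]$, and these increments telescope along the grid. Perturbing the initial state by a Gaussian vector of size $\Delta$ changes the return by $O(\Delta^{\gamma_2})$ and leaves a total increment of $O(\log(1/\Delta))$. On an average step, the pathwise error $\Delta^{\gamma_2/2}$ is thus multiplied by $\sqrt{\Delta\log(1/\Delta)}$. The perturbation is used only in the proof.

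\section{Convergence Rates of the Martingale Methods}
\label{sec:rates}

\subsection{Offline learning: The martingale loss}

The martingale loss and its discretization are
\[
\ML(\theta)=\frac12\E\int_0^T|G_t-J^\theta(t,X_t)|^2\dd t,\qquad
\ML_\Delta(\theta)=\frac\Delta2\sum_{i=0}^{K-1}\E|G_i^\Delta-J^\theta(t_i,X_{t_i})|^2 .
\]
Let $\MSVE(\theta)=\|(J^\theta-J)(\cdot,X_\cdot)\|^2$ be the mean-square value error. \citet{JZ} show that $2\ML-\MSVE$ is constant in $\theta$. The next theorem sharpens the rate in their Theorem 2.

\begin{theorem}\label{thm:ml}
Let Assumptions \ref{ass:sde}--\ref{ass:family} hold, and let $\theta_\Delta$ minimize $\ML_\Delta$ over $\Theta$.
\begin{enumerate}[(i)]
\item We have $\ML(\theta_\Delta)-\inf_\Theta\ML\le C\eps$.
\item Suppose the set $\Theta^*$ of minimizers of $\ML$ is nonempty and, for some $c>0$ and all $\theta,\theta'\in\Theta$,
\[
\|J^\theta-J^{\theta'}\|_{\cS}\le C|\theta-\theta'|,\qquad
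\ML(\theta)-\min_\Theta\ML\ge c\dist(\theta,\Theta^*)^2 .
\]
Then $\dist(\theta_\Delta,\Theta^*)\le C\eps$ and $\ML(\theta_\Delta)-\min_\Theta\ML\le C\eps^2$.
\item Suppose instead that $J^\theta(T,\cdot)=h$ for all $\theta$, and $\MSVE(\theta^*)=0$ for some $\theta^*\in\Theta$. Then $\MSVE(\theta_\Delta)\le C\eps^2$.
\end{enumerate}
\end{theorem}

Part (ii) covers every linear family on a compact convex $\Theta$ whose features have finite $\cS$-norm and are linearly independent with respect to $\|\cdot\|$, because $\ML$ is then strongly convex. The family need not contain $J$. Part (iii) requires neither convexity nor identifiability of the parameter.

\begin{eg}
Consider a position--velocity system started at a fixed point,
\[
\dd X^1_t=X^2_t\,\dd t,\qquad \dd X^2_t=u(t,X_t)\,\dd t+\varsigma(t,X_t)\,\dd W_t,\qquad r(x)=-|x^1|-|x^2|.
\]
Here $u$ is a saturated linear feedback whose bounded gains switch in time, and $\varsigma$ is bounded, Lipschitz in $x$, and allowed to vanish. The reward is not differentiable, and the state need not have a density. For a linear family as above, the pathwise argument bounds the excess loss by $C\Delta^{1/2}$. Theorem \ref{thm:ml} gives $C\Delta^2\log(1/\Delta)$, and it gives $C\Delta^2$ if the starting point is drawn from a bounded density with moments of all orders.
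\end{eg}

\subsection{Online and offline learning: The orthogonality conditions}

For a test function $\xi^\theta$, the moment conditions of \citet{JZ} are $\Gamma(\theta)=0$ in continuous time and $\Gamma_\Delta(\theta)=0$ on the grid, where
\begin{align*}
\Gamma(\theta)&=\E\int_0^T\xi^\theta_t\,(\cL J^\theta+r)(t,X_t)\,\dd t,\\
\Gamma_\Delta(\theta)&=\E\sum_{i=0}^{K-1}\xi^\theta_{t_i}\big(J^\theta(t_{i+1},X_{t_{i+1}})-J^\theta(t_i,X_{t_i})+r(t_i,X_{t_i})\Delta\big).
\end{align*}

\begin{assumption}\label{ass:test}
The vector-valued processes $\xi^\theta$ are progressively measurable. For some $\alpha\in(0,2]$, we have $\|\xi^\theta_0\|_2\le C$ and $\E|\xi^\theta_t-\xi^\theta_s|^2\le C|t-s|^\alpha$ for all $s,t,\theta$.
\end{assumption}

\begin{theorem}\label{thm:td}
Under Assumptions \ref{ass:sde}--\ref{ass:test}, $\sup_\Theta|\Gamma-\Gamma_\Delta|\le C\eta_\Delta$, where $\eta_\Delta$ can be chosen as follows.
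\begin{enumerate}[(i)]
\item In general, $\eta_\Delta=\Delta^{\alpha/2}+\eps$.
\item Suppose $\xi^\theta_t=\phi^\theta(t,X_t)$ with $\phi^\theta\in C^{1,2}$. Suppose also that $\phi^\theta$, $\partial_t\phi^\theta$, $\partial_x\phi^\theta$, $\partial_x^2\phi^\theta$ and $\cL J^\theta$ are bounded by $C(1+|x|)^\kappa$, and that
\[
|\cL J^\theta(t,x)-\cL J^\theta(t,y)|\le C(1+|x|+|y|)^\kappa|x-y|.
\]
Then $\eta_\Delta=\eps$.
\end{enumerate}
In particular, every root $\theta_\Delta\in\Theta$ of $\Gamma_\Delta$ satisfies $|\Gamma(\theta_\Delta)|\le C\eta_\Delta$.
\end{theorem}

Consider a smooth family whose derivatives grow polynomially in $x$, uniformly in $(t,\theta)$. The TD($\lambda$) test function $\int_0^t\lambda^{t-s}\partial_\theta J^\theta(s,X_s)\dd s$, $0<\lambda\le1$, has $\alpha=2$, so (i) gives the rate $\eps$. The test function $\partial_\theta J^\theta(t,X_t)$ of TD(0) and LSTD has only $\alpha=1$ in general. It falls under (ii), however, with no further condition on $b$ and $\sigma$. So these methods also have the rate $\eps$.

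Gradient TD methods minimize a quadratic form in the moments. Given symmetric weight matrices $A(\theta)$ and $A_\Delta(\theta)$, let
\[
\GMM=\tfrac12\Gamma^\top A\,\Gamma,\qquad \GMM_\Delta=\tfrac12\Gamma_\Delta^\top A_\Delta\Gamma_\Delta .
\]

\begin{theorem}\label{thm:gmm}
In the setting of Theorem \ref{thm:td}, suppose $|A|\le C$ and $|A_\Delta-A|\le C\Delta^\beta$ on $\Theta$, where $\beta>0$. If $\theta_\Delta$ minimizes $\GMM_\Delta$ over $\Theta$, then
\[
\GMM(\theta_\Delta)-\inf_\Theta\GMM\le C(\eta_\Delta+\Delta^\beta).
\]
If moreover $A$ is uniformly positive definite and $\Gamma$ has a root in $\Theta$, then $\GMM(\theta_\Delta)\le C\eta_\Delta^2$ for all small $\Delta$, whatever the value of $\beta$.
\end{theorem}

For GTD(0), $A=A_\Delta=I$. For GTD2 and TDC, the weights are the inverse Gram matrices of $\xi^\theta$ for $\langle\cdot,\cdot\rangle$ and $\langle\cdot,\cdot\rangle_\Delta$. If the first Gram matrix is uniformly positive definite and $\xi^\theta$ is as in Theorem \ref{thm:td}(ii), then Lemma \ref{lem:riemann} in Appendix B gives $\beta=1$ for small $\Delta$.

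\section{Optimality of the Rates}
\label{sec:lower}

Our assumptions allow a coordinate on which no noise acts, and one such coordinate suffices for the lower bounds. We write $a_\Delta\asymp b_\Delta$ if the ratio stays between two positive constants for all small $\Delta$.

\begin{theorem}\label{thm:lower}
Fix $\gamma_1,\gamma_2\in(0,1]$. Let $T=d=1$, $X_t=t$ and $h=0$, and let $\Delta$ range over $\{2^{-n}:n\ge2\}$.
\begin{enumerate}[(i)]
\item For each integer $k\ge1$, there are a reward and a family, independent of $\Delta$ and satisfying Assumptions \ref{ass:reward} and \ref{ass:family}, for which the minimizers of $\ML_\Delta$ obey
\[
\ML(\theta_\Delta)-\min_\Theta\ML\asymp\Delta^{2k\gamma/(2k-1)}.
\]
For $k=1$, the hypotheses of Theorem \ref{thm:ml}(ii) hold and $\dist(\theta_\Delta,\Theta^*)\asymp\Delta^\gamma$.
\item There is a fixed problem satisfying the hypotheses of Theorem \ref{thm:td}(ii) in which $\Gamma$ has a root and the roots of $\Gamma_\Delta$ obey $|\Gamma(\theta_\Delta)|\asymp\Delta^\gamma$. For each $\alpha\in(0,2]$, there is a fixed problem satisfying Assumptions \ref{ass:sde}--\ref{ass:test}, with $r=0$, in which they obey $|\Gamma(\theta_\Delta)|\asymp\Delta^{\alpha/2}$.
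\item For each $\Delta$, there are two rewards satisfying \eqref{eq:holder} with $C=1$ and $\kappa=0$ that have the following property. Any estimator of $J$ based on the states and rewards observed on the grid, over any number of episodes, has expected mean-square value error at least $\Delta^{2\gamma}/128$ for one of them.
\end{enumerate}
\end{theorem}

Letting $k\to\infty$ in (i) shows that the exponent $\gamma$ in Theorem \ref{thm:ml}(i) cannot be raised, and $k=1$ shows that Theorem \ref{thm:ml}(ii) has the exact order. Part (ii) shows that both terms in Theorem \ref{thm:td}(i) are needed. With $A=A_\Delta=1$, it also attains the second bound of Theorem \ref{thm:gmm}. By (iii), no higher-order scheme improves on the exponent $2\gamma$ in the worst case. These statements refer to the class of problems in Section \ref{sec:setup}, where $J$ need not be twice differentiable. Under ellipticity or additional smoothness, the results cited in the introduction can give faster rates.

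\section{Conclusions}
\label{sec:conclusion}

For Lipschitz dynamics and H\"older rewards, the martingale methods of PE have the same worst-case discretization exponents as in a noiseless system. The cancellation responsible for this comes from a bound on entropy production, which is available without ellipticity and without continuity of the coefficients in time.

It remains open whether the factor $\sqrt{\log(1/\Delta)}$ in \eqref{eq:eps} is ever needed. Its presence in our bound requires $\gamma=1$, an initial law without a bounded density, and coefficients that are not Lipschitz in time. Our results also concern expected objectives only. Combining them with the sampling error would indicate how to divide a budget of observations between more episodes and a finer grid.

\appendix

\section*{Appendix A: A Summary of the Rates}

Table \ref{tab:rates} compares the exponents for a reward $r(x)$ that is H\"older continuous of order $\gamma$.

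\begin{table}[h]
\centering
\begin{tabular}{llcc}
\toprule
Quantity & Setting & \citet{JZ} & This paper\\
\midrule
Excess $\ML$ & general family & $\gamma/2$ & $\gamma$\\
 & Theorem \ref{thm:ml}(ii) or (iii) & $\gamma/2$ & $2\gamma$\\
Residual $|\Gamma(\theta_\Delta)|$ & general test function & $\min\{\alpha/2,\gamma/2\}$ & $\min\{\alpha/2,\gamma\}$\\
 & TD(0), TD($\lambda$), LSTD & $\gamma/2$ & $\gamma$\\
Excess $\GMM$ & GTD(0), GTD2, TDC & $\gamma/2$ & $\gamma$\\
 & the same, $\Gamma$ has a root & $\gamma/2$ & $2\gamma$\\
\bottomrule
\end{tabular}
\caption{\textbf{Exponents of $\Delta$.} The named algorithms are taken under the conditions stated in Section \ref{sec:rates}. At $\gamma=1$, a logarithmic factor may be present as in \eqref{eq:eps}.}
\label{tab:rates}
\end{table}

\section*{Appendix B: Proofs of Statements}

\subsection*{Proof of Proposition \ref{prop:step}}

We use the following facts about equations with smooth, compactly supported coefficients \citep[Chapter 4]{Kun}. Let $\sigma_1,\dots,\sigma_m$ be the columns of $\sigma$. The solution map $\Phi_{s,t}$ of \eqref{eq:sde} from time $s$ to time $t$ is almost surely a diffeomorphism of $\R^d$, and it is measurable with respect to the increments $\omega=(W_u-W_s)_{s\le u\le t}$. For fixed $t$ and $y$, the process $\Psi_u=\Phi_{u,t}^{-1}(y)$ solves the backward It\^o equation
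\begin{equation}\label{eq:inverse}
\Psi_u=y-\int_u^t\Big(b-\sum_k(\partial_x\sigma_k)\sigma_k\Big)(v,\Psi_v)\,\dd v-\int_u^t\sigma(v,\Psi_v)\,\overleftarrow{\dd W}_v .
\end{equation}
It\^o's formula, applied to the linear equation for $\partial_x\Phi_{s,t}$, gives
\begin{equation}\label{eq:jacobian}
\log\det\partial_x\Phi_{s,t}(x)=\int_s^t\Big(\tr\partial_xb-\frac12\sum_k\tr\big[(\partial_x\sigma_k)^2\big]\Big)\dd u+\sum_k\int_s^t\tr\partial_x\sigma_k\,\dd W^k_u,
\end{equation}
with integrands evaluated at $(u,\Phi_{s,u}(x))$.

\begin{proof}
Fix $s<t$, and write $\delta=t-s$ and $\Phi=\Phi_{s,t}$.

\emph{Step 1: entropy and information.} Suppose $Y_s$ has a density $\rho_s$, as is the case for $s=t_*$. Put $R=\log\det\partial_x\Phi(Y_s)$. The integrands in \eqref{eq:jacobian} are bounded in terms of the Lipschitz constants, and $Y_s$ is independent of $\omega$. Hence
\[
|\E R|\le c\delta,\qquad \|R\|_2\le C .
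\]
By a change of variables, $Y_t$ has a conditional density $\rho^\omega$ given $\omega$, and
\begin{equation}\label{eq:logdensity}
\log\rho^\omega(Y_t)=\log\rho_s(Y_s)-R .
\end{equation}
The density of $Y_t$ is $\rho_t(y)=\E\rho^\omega(y)$. For $p=1,2$, the function $z\mapsto z(\log^+z)^p$ is convex. Jensen's inequality and \eqref{eq:logdensity} therefore give
\begin{equation}\label{eq:logplus}
\|\log^+\rho_t(Y_t)\|_p\le\|\log^+\rho^\omega(Y_t)\|_p\le\|\log^+\rho_s(Y_s)\|_p+C,\qquad p=1,2 .
\end{equation}
On the other hand, $-z\log z\le z|y|^2+e^{-|y|^2}$ for all $z\ge0$, so $\int\rho_t\log^-\rho_t\le\E|Y_t|^2+\pi^{d/2}\le C$. Together with \eqref{eq:logplus} for $s=t_*$ and $p=1$, this shows that every $H(Y_t)$ is finite and at most $C$.

Let $P$ be the joint law of $(\omega,Y_t)$ and $Q$ the product of its marginals. Then $\dd P/\dd Q=\rho^\omega(y)/\rho_t(y)$. By \eqref{eq:logdensity}, the relative entropy satisfies
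\begin{equation}\label{eq:kl}
0\le\KL(P\|Q)=H(Y_t)-H(Y_s)-\E R\le\Lambda_t-\Lambda_s .
\end{equation}
In particular, $\Lambda$ is nondecreasing.

\emph{Step 2: frozen coefficients.} Let $S(x)=\int_s^t\sigma(u,x)\,\dd W_u$, a centered Gaussian vector with $\|S(x)\|_p\le C_p(1+|x|)\delta^{1/2}$. The coefficients in \eqref{eq:sde} and \eqref{eq:inverse} have linear growth, with constants controlled by Assumption \ref{ass:sde}. So both solutions, started at $x$, stay within $C_p(1+|x|)\delta^{1/2}$ of $x$ in $L^p$ over the interval $[s,t]$. Since $\sigma$ is Lipschitz, the Burkholder--Davis--Gundy inequality yields, for every $p\ge2$,
\begin{equation}\label{eq:freeze}
\|\Phi(x)-x-S(x)\|_p+\|\Phi^{-1}(x)-x+S(x)\|_p\le C_p(1+|x|)\delta .
\end{equation}
Here we used that forward and backward integrals of a deterministic integrand coincide.

For random vectors, write $V=V'+O(\delta^a)$ if $\|V-V'\|_p\le C_p\delta^a$ for every finite $p$. If $V$ and $V'$ also have bounded moments of all orders, then H\"older's inequality gives
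\begin{equation}\label{eq:g}
\|g(V)-g(V')\|_2\le C\delta^{a\gamma_2}.
\end{equation}

\emph{Step 3: a statistic that compares $P$ and $Q$.} Let $W'$ be a Brownian motion independent of everything else, let $S'(y)=\int_s^t\sigma(u,y)\,\dd W'_u$, and let $\E'$ integrate over $W'$ only. Define
\[
F(\omega,y)=\E'g(\widehat y)-g(x),\qquad\text{where}\quad
x=\Phi^{-1}(y),\quad \widehat y=\frac{x+y}{2}+\frac{\sqrt3}{2}S'(y).
\]

Under $P$, we have $(x,y)=(Y_s,Y_t)$, and $x$ is independent of $\omega$. By \eqref{eq:freeze}, $y=x+S(x)+O(\delta)$. Given $(x,y)$, the vector $S'(y)-S'(x)$ is centered Gaussian with second moment at most $C\delta|y-x|^2$, so it is $O(\delta)$. Therefore
\[
\widehat y=x+\tfrac12S(x)+\tfrac{\sqrt3}{2}S'(x)+O(\delta).
\]
Given $x$, the vector $\frac12S(x)+\frac{\sqrt3}{2}S'(x)$ has the same law as $S(x)$. Two applications of \eqref{eq:g} give
\begin{equation}\label{eq:underP}
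\big|\E_PF-\big(\E g(Y_t)-\E g(Y_s)\big)\big|\le C\delta^{\gamma_2}.
\end{equation}

Under $Q$, it is $y$ that is independent of $\omega$. By \eqref{eq:freeze},
\[
x=y-S(y)+O(\delta),\qquad \widehat y=y-\tfrac12S(y)+\tfrac{\sqrt3}{2}S'(y)+O(\delta).
\]
Given $y$, the vector $-\frac12S(y)+\frac{\sqrt3}{2}S'(y)$ has the same law as $-S(y)$. Hence
\begin{equation}\label{eq:underQ}
|\E_QF|\le C\delta^{\gamma_2}.
\end{equation}

Under both measures $\widehat y=x+O(\delta^{1/2})$, so $\|F\|_{L^2(P)}+\|F\|_{L^2(Q)}\le C\delta^{\gamma_2/2}$. Let $Z=\dd P/\dd Q$, and recall the Hellinger bound $\E_Q(\sqrt Z-1)^2\le\KL(P\|Q)$. The Cauchy--Schwarz inequality and \eqref{eq:kl} give
\begin{align*}
|\E_PF-\E_QF|&=\big|\E_Q\big[F(\sqrt Z+1)(\sqrt Z-1)\big]\big|\\
&\le\big(\|F\|_{L^2(P)}+\|F\|_{L^2(Q)}\big)\KL(P\|Q)^{1/2}
\le C\delta^{\gamma_2/2}(\Lambda_t-\Lambda_s)^{1/2}.
\end{align*}
Combining this with \eqref{eq:underP} and \eqref{eq:underQ} proves \eqref{eq:step}.
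\end{proof}

\subsection*{Proof of Theorem \ref{thm:bias}}

\begin{proof}
Write $D=D_{j,k}(f)$. In Steps 1--3 we assume that $X_0$ has a density bounded by $e^\nu$, where $\nu\ge1$, and prove
\begin{equation}\label{eq:withnu}
\big\|\E[D\mid\f_{t_j}]\big\|_2\le C\big(\tau\Delta^\gamma+\tau^{1/2}\Delta^{(1+\gamma_2)/2}\nu^{1/2}\big),
\end{equation}
with $C$ depending on $X_0$ only through bounds on its moments. In Steps 1 and 2, the coefficients are smooth with compact support.

\emph{Step 1: summing over the grid.} By the Markov property, $\E[D\mid\f_{t_j}]=v(X_{t_j})$, where $v(x)$ is the mean of $D$ when the state starts from $x$ at time $t_j$. Let $Y$ be as in Proposition \ref{prop:step} with $t_*=t_j$. For $u\in[t_i,t_{i+1}]$, use \eqref{eq:holder} in the time variable and apply \eqref{eq:step} to a constant multiple of $f(t_i,\cdot)$. Since $\Lambda$ is nondecreasing,
\[
|\E f(u,Y_u)-\E f(t_i,Y_{t_i})|\le C\Delta^\gamma+C\Delta^{\gamma_2/2}(\Lambda_{t_{i+1}}-\Lambda_{t_i})^{1/2}.
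\]
By the Cauchy--Schwarz inequality,
\[
\sum_{i=j}^{k-1}(\Lambda_{t_{i+1}}-\Lambda_{t_i})^{1/2}\le(\tau/\Delta)^{1/2}(\Lambda_{t_k}-\Lambda_{t_j})^{1/2}.
\]
Integrating in $u$, summing over $i$, and using $\Lambda_{t_k}\le C$, we obtain
\begin{equation}\label{eq:mean}
|\E v(Y_{t_j})|\le C\tau\Delta^\gamma+C\tau^{1/2}\Delta^{(1+\gamma_2)/2}\big(C-H(Y_{t_j})\big)^{1/2}.
\end{equation}

\emph{Step 2: from means to the $L^2$-norm.} Let $\rho$ be the density of $X_{t_j}$. By \eqref{eq:logplus} with $s=0$, we have $\|\log^+\rho\|_{L^2(\rho)}\le C\nu$. Take $w\ge0$ with $\|w\|_{L^2(\rho)}\le1$, and put
\[
\tilde\rho=(1+w)\rho/z,\qquad z=\int(1+w)\rho\in[1,2].
\]
By the Cauchy--Schwarz inequality, the moments of $\tilde\rho$ are bounded uniformly in $w$, and
\[
\int\tilde\rho\log^+\tilde\rho\le\int(1+w)(w+\log^+\rho)\rho\le C\nu .
\]
Apply \eqref{eq:mean} with $Y_{t_j}$ of density $\tilde\rho$. It bounds $|\int(1+w)v\rho|$ by the right-hand side of \eqref{eq:withnu}. Subtracting the case $w=0$ gives a bound of the same form for $|\int wv\rho|$. Since $v\in L^2(\rho)$, we may choose $w=v^\pm/\|v^\pm\|_{L^2(\rho)}$ whenever the denominator is nonzero. This proves \eqref{eq:withnu}.

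\emph{Step 3: general coefficients.} Extend $b,\sigma$ by zero outside $[0,T]$, mollify in $(t,x)$ at scale $1/n$, and multiply by $\zeta(x/n)$, where $\zeta$ is a smooth cutoff equal to one near the origin. The resulting $b_n,\sigma_n$ satisfy Assumption \ref{ass:sde} with a common constant, because the gradient of the cutoff is $O(1/n)$ on a region where the coefficients are $O(n)$. By Lebesgue's differentiation theorem and the uniform Lipschitz bound, they converge to $b,\sigma$ for almost every $t$ and all $x$. For the corresponding solutions $X^n$, the usual Gronwall estimate and dominated convergence give
\[
\E\sup_{t\le T}|X^n_t-X_t|^p\le C_p\,\E\int_0^T\big(|b_n-b|^p+|\sigma_n-\sigma|^p\big)(t,X_t)\,\dd t\longrightarrow0,\qquad p\ge2 .
\]
So the quadrature errors of $X^n$ converge to $D$ in $L^2$, and \eqref{eq:withnu} passes to the limit. This proves \eqref{eq:bias} under condition (a).

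\emph{Step 4: an arbitrary initial law.} Let $N$ be a standard normal vector in $\R^d$, independent of $(X_0,W)$. Let $X'$ solve \eqref{eq:sde} from $X_0+\Delta N$, and let $D'$ be its quadrature error. The new initial state has moments bounded uniformly in $\Delta$ and a density bounded by $\Delta^{-d}$. Thus \eqref{eq:withnu} applies to $D'$ and the filtration $\f'_t=\f_t\vee\sigma(N)$, with $\nu\le C\log(1/\Delta)$. Also $\sup_u\|X'_u-X_u\|_p\le C_p\Delta$, so $\|D'-D\|_2\le C\tau\Delta^{\gamma_2}$. Since $\E[D\mid\f'_{t_j}]=\E[D\mid\f_{t_j}]$, we obtain \eqref{eq:bias} with $\ell_\Delta=\sqrt{\log(1/\Delta)}$.

\emph{Step 5: condition (b).} We use a Brownian time change, a device employed by \citet{BCQ} to study the regularity of value functions. Let $s=t_j$, $j<i<k$ and $u\in[t_i,t_{i+1}]$. Put $\chi=(u-s)/(t_i-s)\in[1,2]$ and $\vartheta(t)=s+\chi(t-s)$. On $[s,t_i]$, let $\tilde X$ solve
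\[
\dd\tilde X_t=\chi\,b(\vartheta(t),\tilde X_t)\,\dd t+\sqrt\chi\,\sigma(\vartheta(t),\tilde X_t)\,\dd W_t,\qquad\tilde X_s=X_s .
\]
By Brownian scaling and uniqueness in law, $\tilde X_{t_i}$ and $X_u$ have the same conditional law given $\f_s$. We have $|\vartheta(t)-t|\le\Delta$ and $\chi-1\le\Delta/(t_i-s)$. So the coefficients of $\tilde X$ differ from $b,\sigma$ by at most $C(1+|x|)\Delta/(t_i-s)$, and the Gronwall estimate on $[s,t_i]$ gives $\|\tilde X_{t_i}-X_{t_i}\|_p\le C_p\Delta(t_i-s)^{-1/2}$. As $\gamma_2=1$, it follows that
\[
\big\|\E[f(u,X_u)-f(t_i,X_{t_i})\mid\f_s]\big\|_2\le C\Delta^{\gamma_1}+C\Delta(t_i-s)^{-1/2}.
\]
For $i=j$, the left-hand side is at most $C\Delta^{\gamma_1}+C\Delta^{1/2}$. Integrate and sum, using $\Delta\sum_{j<i<k}(t_i-s)^{-1/2}\le2\tau^{1/2}$ and $\Delta\le\tau$. The result is $C\tau\Delta^{\gamma_1}+C\tau^{1/2}\Delta$, which is \eqref{eq:bias} with $\ell_\Delta=1$.
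\end{proof}

\subsection*{Proof of Theorem \ref{thm:ml}}

Let $\cS$ be the space of processes $U_t=U_0+\int_0^tB_u\,\dd u+N_t$, where $U_0$ is $\f_0$-measurable and square integrable, $B$ is progressively measurable with $\|B\|<\infty$, and $N$ is a continuous square-integrable martingale with $N_0=0$. Set $\|U\|_{\cS}=\|U\|+\|B\|+\|N_T\|_2$. By It\^o's formula, this agrees with the earlier notation when $U=v(\cdot,X_\cdot)$.

\begin{lemma}\label{lem:riemann}
For $U,U'\in\cS$, we have $|\langle U,U'\rangle-\langle U,U'\rangle_\Delta|\le\Delta\|U\|_{\cS}\|U'\|_{\cS}$. In particular, $\|U\|_\Delta\le2\|U\|_{\cS}$.
\end{lemma}

\begin{proof}
By It\^o's product rule and the Kunita--Watanabe inequality, the total variation of $t\mapsto\E[U_tU'_t]$ is at most $\|U\|\|B'\|+\|U'\|\|B\|+\|N_T\|_2\|N'_T\|_2$. The stochastic integrals have mean zero because $\sup_t|U_t|$ and $\sup_t|U'_t|$ are square integrable. The error of a Riemann sum is at most $\Delta$ times the total variation of the integrand.
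\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ml}]
The process $J(t,X_t)=\E[G_0\mid\f_t]-\int_0^tr(u,X_u)\dd u$ has a version in $\cS$. Hence $U^\theta=(J^\theta-J)(\cdot,X_\cdot)$ is bounded in $\cS$ uniformly in $\theta$. Since $\E[G_t\mid\f_t]=J(t,X_t)$ and $\E[G^\Delta_i\mid\f_{t_i}]=J(t_i,X_{t_i})-e_{t_i}$, orthogonal projection gives
\begin{equation}\label{eq:proj}
2\ML(\theta)=\|U^\theta\|^2+c_0,\qquad 2\ML_\Delta(\theta)=\|U^\theta+e\|_\Delta^2+c_\Delta,
\end{equation}
where $c_0$ and $c_\Delta$ do not depend on $\theta$. By Theorem \ref{thm:bias}, $\|e\|_\Delta\le C\eps$.

Fix $\theta\in\Theta$, and put $V=U^{\theta_\Delta}-U^\theta$ and $V'=U^{\theta_\Delta}+U^\theta$. The inequality $\ML_\Delta(\theta_\Delta)\le\ML_\Delta(\theta)$ reads $\langle V,V'\rangle_\Delta\le-2\langle V,e\rangle_\Delta$. Lemma \ref{lem:riemann} then yields
\begin{equation}\label{eq:basic}
\begin{aligned}
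2\big(\ML(\theta_\Delta)-\ML(\theta)\big)=\langle V,V'\rangle
&\le\Delta\|V\|_{\cS}\|V'\|_{\cS}+2\|V\|_\Delta\|e\|_\Delta\\
&\le C\eps\|J^{\theta_\Delta}-J^\theta\|_{\cS}.
\end{aligned}
\end{equation}
Part (i) follows from Assumption \ref{ass:family}.

For (ii), we use the standard perturbation argument under quadratic growth; see \citet[Chapter 4]{BS}. Taking the infimum in \eqref{eq:basic} over $\theta\in\Theta^*$ gives
\[
c\dist(\theta_\Delta,\Theta^*)^2\le\ML(\theta_\Delta)-\min_\Theta\ML\le C\eps\dist(\theta_\Delta,\Theta^*),
\]
and both claims follow.

For (iii), write $U=U^{\theta_\Delta}$, and let $B$ be its drift. The continuous process $U^{\theta^*}$ vanishes. So \eqref{eq:proj} gives $\|U+e\|_\Delta\le\|e\|_\Delta$, and hence $\|U\|_\Delta\le C\eps$. For $t\in[t_i,t_{i+1}]$, we have $U_t=\E[U_{t_{i+1}}-\int_t^{t_{i+1}}B_u\,\dd u\mid\f_t]$, and therefore
\[
\E U_t^2\le2\E U_{t_{i+1}}^2+2\Delta\,\E\int_{t_i}^{t_{i+1}}B_u^2\,\dd u .
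\]
Integrating, summing and using $U_T=0$, we find $\|U\|^2\le2\|U\|_\Delta^2+2\Delta^2\|B\|^2\le C\eps^2$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:td}}

\begin{proof}
All bounds are uniform in $\theta$, which we omit from $\xi$ and $\phi$. By It\^o's formula,
\begin{equation}\label{eq:ito}
\Gamma_\Delta(\theta)=\E\sum_{i=0}^{K-1}\xi_{t_i}\int_{t_i}^{t_{i+1}}\big(\cL J^\theta(u,X_u)+r(t_i,X_{t_i})\big)\dd u .
\end{equation}

(i) From \eqref{eq:ito},
\[
\Gamma(\theta)-\Gamma_\Delta(\theta)=\E\sum_i\int_{t_i}^{t_{i+1}}(\xi_u-\xi_{t_i})(\cL J^\theta+r)(u,X_u)\,\dd u+\E\sum_i\xi_{t_i}D_{i,i+1}(r).
\]
The first term has norm at most $C\Delta^{\alpha/2}$ by the Cauchy--Schwarz inequality. For the second we use a dyadic decomposition with conditioning, as in stochastic sewing \citep{Le}. Let $n$ be the least integer with $2^n\ge K$, and put $i_l=2^l\lfloor2^{-l}i\rfloor$ and $\tau_l=2^l\Delta$. For $i<K$,
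\[
\xi_{t_i}=\xi_0+\sum_{l=0}^{n-1}\big(\xi_{t_{i_l}}-\xi_{t_{i_{l+1}}}\big).
\]
The $l$-th summand is constant on each block $\{i<K:i_l=j\}$. On that block it is $\f_{t_j}$-measurable and has $L^2$-norm at most $C\tau_l^{\alpha/2}$. There are at most $2T/\tau_l$ blocks, each of duration at most $\tau_l$. Conditioning at the start of each block and applying Theorem \ref{thm:bias}, we get
\[
\Big|\E\sum_i\xi_{t_i}D_{i,i+1}(r)\Big|\le C\eps+C\Delta^\gamma\sum_{l<n}\tau_l^{\alpha/2}+C\Delta^{(1+\gamma_2)/2}\ell_\Delta\sum_{l<n}\tau_l^{(\alpha-1)/2}.
\]
The first sum is bounded, as it is geometric and $\tau_l<T$. If $\alpha>1$, so is the second, and the whole expression is at most $C\eps$. If $\alpha\le1$, the last term is at most $Cn\ell_\Delta\Delta^{(\alpha+\gamma_2)/2}\le C\Delta^{\alpha/2}$, because $n\le C\log(1/\Delta)$ and $\gamma_2>0$.

(ii) We now group the terms of \eqref{eq:ito} differently:
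\[
\Gamma(\theta)-\Gamma_\Delta(\theta)=\E\sum_i\int_{t_i}^{t_{i+1}}(\xi_u-\xi_{t_i})\cL J^\theta(u,X_u)\,\dd u+\E D_{0,K}(\phi r).
\]
The components of $\phi r$ belong to $\cH$ with uniform constants, so the last term has norm at most $C\eps$ by Theorem \ref{thm:bias}. For $u\in[t_i,t_{i+1}]$, It\^o's formula gives
\[
\|\xi_u-\xi_{t_i}\|_2\le C\Delta^{1/2},\qquad\big\|\E[\xi_u-\xi_{t_i}\mid\f_{t_i}]\big\|_2\le C\Delta .
\]
Moreover, $\|\cL J^\theta(u,X_u)-\cL J^\theta(u,X_{t_i})\|_2\le C\Delta^{1/2}$, and $\cL J^\theta(u,X_{t_i})$ is $\f_{t_i}$-measurable and bounded in $L^2$. Hence $|\E[(\xi_u-\xi_{t_i})\cL J^\theta(u,X_u)]|\le C\Delta\le C\eps$, which completes the proof.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:gmm}}

\begin{proof}
The functions $\Gamma,\Gamma_\Delta,A,A_\Delta$ are uniformly bounded. So Theorem \ref{thm:td} gives $\sup_\Theta|\GMM-\GMM_\Delta|\le C(\eta_\Delta+\Delta^\beta)$, and the excess of $\GMM$ at $\theta_\Delta$ is at most twice this supremum.

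For the second claim, let $\Gamma(\theta^*)=0$. For small $\Delta$, $A_\Delta$ is uniformly positive definite, and thus
\[
|\Gamma_\Delta(\theta_\Delta)|^2\le C\GMM_\Delta(\theta_\Delta)\le C\GMM_\Delta(\theta^*)\le C|\Gamma_\Delta(\theta^*)|^2\le C\eta_\Delta^2 .
\]
Theorem \ref{thm:td} now gives $|\Gamma(\theta_\Delta)|\le C\eta_\Delta$, so $\GMM(\theta_\Delta)\le C\eta_\Delta^2$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:lower}}

\begin{proof}
For $0<a<1$, let $\psi_a(x)=\sum_{l\ge1}2^{-la}\cos(2\pi2^lx)$ be the Weierstrass function, and let $\psi_1(x)=-x$. Each $\psi_a$ is H\"older continuous of order $a$. We claim that, for some $c_a>0$ and uniformly in $i$,
\begin{equation}\label{eq:weier}
\Delta\sum_{j=i}^{K-1}\psi_a(t_j)-\int_{t_i}^1\psi_a(u)\,\dd u=c_a(1-t_i)\Delta^a+o(\Delta^a).
\end{equation}
For $a=1$, this holds exactly with $c_1=1/2$. Let $a<1$ and $\Delta=2^{-n}$. A cosine with $l\ge n$ equals one on the grid and integrates to zero over each cell. These terms contribute $(1-t_i)\Delta^a/(1-2^{-a})$. For $l<n$, both the grid sum and the integral vanish over each full period, and the remaining part of a period contributes at most $4\Delta2^{-la}$ in absolute value. These terms total $O(\Delta)$, which proves \eqref{eq:weier}.

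Take $r(t,x)=\psi_\gamma(x)$ if $\gamma=\gamma_2$, and $r(t,x)=\psi_\gamma(t)$ otherwise. Then $r\in\cH$, and $J(t,X_t)=y(t):=\int_t^1\psi_\gamma(u)\dd u$. By \eqref{eq:weier},
\[
e_{t_i}=-c_\gamma(1-t_i)\Delta^\gamma+o(\Delta^\gamma).
\]
Throughout, $\Theta=[-1,1]$.

(i) Let $z(\theta)=1+\theta^{2k}$ and
\[
J^\theta(t,x)=y(t)+z(\theta)\sqrt2\cos(2\pi t-\theta).
\]
Then $\|U^\theta\|=\|U^\theta\|_\Delta=z(\theta)$, and $\Theta^*=\{0\}$. By \eqref{eq:proj}, $\theta_\Delta$ minimizes
\[
z(\theta)^2+2z(\theta)(p_\Delta\cos\theta-q_\Delta\sin\theta),
\]
where $p_\Delta=\langle\sqrt2\cos(2\pi\cdot),e\rangle_\Delta=O(\Delta^\gamma)$ and $q_\Delta=-\langle\sqrt2\sin(2\pi\cdot),e\rangle_\Delta$. Since $\int_0^1(1-t)\sin(2\pi t)\dd t=1/(2\pi)$, we have $q_\Delta\asymp\Delta^\gamma$. The objective converges uniformly to $z^2$, so $\theta_\Delta\to0$ and $\theta_\Delta$ is an interior point for small $\Delta$. The first-order condition at $\theta_\Delta$ is
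\[
z'\,(z+p_\Delta\cos\theta_\Delta-q_\Delta\sin\theta_\Delta)=z\,(p_\Delta\sin\theta_\Delta+q_\Delta\cos\theta_\Delta).
\]
It gives $2k\theta_\Delta^{2k-1}=q_\Delta(1+o(1))$, so $\theta_\Delta\asymp\Delta^{\gamma/(2k-1)}$. The excess loss is $\frac12(z(\theta_\Delta)^2-1)\asymp\theta_\Delta^{2k}$. For $k=1$, we have $\frac12(z(\theta)^2-1)\ge\theta^2$, and $\theta\mapsto J^\theta$ is Lipschitz for $\|\cdot\|_{\cS}$. So Theorem \ref{thm:ml}(ii) applies.

(ii) With the same reward, take $\xi\equiv1$ and $J^\theta(t,x)=y(t)+\theta(1-t)$. Then $\Gamma(\theta)=-\theta$ and $\Gamma_\Delta(\theta)=-\theta-e_0$. Hence $|\Gamma(\theta_\Delta)|=|e_0|\asymp\Delta^\gamma$.

For the second example, take $r=0$, $\xi_t=\psi_{\alpha/2}(t)-\int_0^1\psi_{\alpha/2}(u)\dd u$ and $J^\theta(t,x)=t+\theta\int_0^t\xi_u\,\dd u$. Then $\Gamma(\theta)=\theta\|\xi\|^2$, while \eqref{eq:weier} and the continuity of $\xi$ give
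\[
\Gamma_\Delta(\theta)=c_{\alpha/2}\Delta^{\alpha/2}(1+o(1))+\theta\big(\|\xi\|^2+o(1)\big),
\]
with error terms independent of $\theta$. Thus $|\Gamma(\theta_\Delta)|\asymp\Delta^{\alpha/2}$.

(iii) Let $\psi(x)=\dist(x,\Delta\mathbb Z)^\gamma$. Take $r_\pm=\pm\psi(x)$ if $\gamma=\gamma_2$, and $r_\pm=\pm\psi(t)$ otherwise. Both rewards satisfy \eqref{eq:holder} with $C=1$ and $\kappa=0$. Both vanish at every observation, so they produce identical data. Their values along $X$ are $\pm y(t)$, where now $y(t)=\int_t^1\psi(u)\dd u$. For $t\le1/2$,
\[
y(t)\ge\frac{(\Delta/2)^\gamma}{2(1+\gamma)}\ge\frac{\Delta^\gamma}{8}.
\]
For any estimate $\widehat J$, evaluated along $X$, the parallelogram identity gives
\[
\tfrac12\big(\|\widehat J-y\|^2+\|\widehat J+y\|^2\big)\ge\|y\|^2\ge\Delta^{2\gamma}/128 .\qedhere
\]
\end{proof}

\end{document}
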